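\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Ec}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

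\title{\sffamily Where stochastic gradient descent stops:\\ Selection of singular minimizers of analytic functions under isotropic noise and slow Robbins--Monro step-sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kurdyka--\L ojasiewicz arguments can show that stochastic gradient descent (SGD) converges, but they do not say where it stops when the minimizers form a continuum. We study this question for real analytic objectives and step-sizes proportional to $k^{-\gamma}$. The noise has locally bounded fourth moments and is isotropic or, more generally, matched to the preconditioner. The relevant invariant is the real log canonical threshold $\lambda$ of a minimizer.

Let $\gamma>1/2$ be close enough to $1/2$. If the noise has full support, then near any given local minimizer SGD converges with positive probability to a minimizer with the same threshold, however thin the set of such points may be. In particular, a non-isolated minimizer at which $\lambda$ has a strict local minimum is an atom of the law of the limit, although the noise does not vanish there. If SGD is started at a late step from a local Gibbs measure, it converges with high probability to a minimizer of smallest threshold. When that threshold has multiplicity one, the law of the limit approaches the zero-temperature Gibbs measure in total variation. For atoms we give an explicit range of exponents $\gamma$, and we show on a family of polynomials that its endpoint is an exact phase transition.
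\end{abstract}

\noindent\textbf{Keywords.} Stochastic gradient descent, non-convex optimization, \L ojasiewicz inequality, real log canonical threshold.

\noindent\textbf{MSC.} 62L20, 90C26, 90C15, 60J60.

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:pb}
\underset{w\in\R^N}{\text{minimize}}\quad F(w),
\end{equation}
where $F$ is real analytic and may have a continuum of minimizers, together with the preconditioned stochastic gradient descent (SGD) scheme
\begin{equation}\label{eq:sgd}
(\forall k\ge1)\quad w_{k+1}=w_k-\alpha_kU(w_k)f_k,\qquad \alpha_k=\alpha_1k^{-\gamma},\qquad \tfrac12<\gamma<1 .
\end{equation}
Here $f_k$ is an unbiased estimate of $\nabla F(w_k)$, and the step-sizes satisfy the conditions of Robbins and Monro \cite{RM}. Our subject is the law of the limit $w_\infty$.

Only a finite amount of noise is injected after step $k$, of order $r_k=\sum_{j\ge k}\alpha_j^2$. One may expect this noise to spread the limit along the set of minimizers, so that a singular point of that set is never reached exactly. We show that this is false when $\gamma$ is close to $1/2$, and we identify singular sets that carry positive probability.

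\paragraph{\L ojasiewicz theory for stochastic schemes.}
Convergence of bounded SGD trajectories under a \L ojasiewicz inequality was proved by Tadi\'c \cite{Tadic} for $\gamma>3/4$, and under suitable moment conditions in \cite{DK,QMM} for $\gamma>2/3$. A continuous-time version is in \cite{DKcool}. These results locate the limit only as a critical point.

Fest, Repetti and Chouzenoux \cite{FRC} propose to replace the study of single trajectories by conditioning. For preconditioned SGD, they add the remaining variance to the state of a Lyapunov function. Their main theorem assumes that the limit $V_\infty$ of this function satisfies $\E[V_\infty|\Fc_k]\ge V_\infty$ almost surely for all $k$. The two sides have the same mean, so this forces $V_\infty$ to be known from the start. This leaves open what the conditional law of the limit is when it is really random, which is our starting point. We keep from \cite{FRC} the preconditioner and the role of $r_k$, but use none of its theorems.

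\paragraph{Selection among minimizers.}
For small constant step-sizes, the slow motion of SGD along a smooth manifold of minimizers is described in \cite{LWA}, following \cite{Katz}, and the long-run distribution is studied in \cite{AIMM}. SGD can also be attracted to sets on which some components of the noise vanish \cite{CKYG}. That mechanism is absent here, since our noise is non-degenerate everywhere.

\paragraph{Singular minimizers and Gibbs measures.}
Low-temperature limits of Gibbs measures go back to Hwang \cite{Hwang}. For analytic $F$, the weight of a minimizer is determined by its real log canonical threshold $\lambda$, the learning coefficient of singular learning theory \cite{AGV,Wat}. Two recent works, which are the closest to ours, bring singularities into the dynamics. Larsson \cite{Larsson} studies Langevin dynamics along the zero set of an analytic potential and finds a pull towards the more singular strata. Wang and Zhu \cite{WZ} consider a Langevin diffusion under logarithmic cooling, and show that it occupies the components of the set of global minimizers with smallest threshold and, among these, largest multiplicity.

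Scheme \eqref{eq:sgd} corresponds to much faster cooling, with a temperature that is integrable in time. To our knowledge, exact convergence of such a scheme to the sets singled out by $\lambda$ has not been established before.

\paragraph{Contributions.}
Throughout, the noise has locally bounded fourth moments and covariance proportional to $U(w_k)^{-1}$. This includes plain SGD with isotropic noise. We prove the following.
\begin{enumerate}
\item \emph{Singular sets are charged.} Let $\gamma$ be close enough to $1/2$ and let the noise have full support. Near any local minimizer $x^*$ in a given compact set, SGD converges with positive probability to a minimizer of threshold $\lambda(x^*)$, from any initialization. If the other minimizers near $x^*$ have larger thresholds, then $\PP(w_\infty=x^*)>0$ (Corollary~\ref{cor:any}).
\item \emph{Law of the limit.} Let $\gamma$ be close enough to $1/2$ and let $w_k$ follow a local Gibbs measure at temperature $\alpha_k$. With probability $1-O(k^{-c})$, SGD converges to a minimizer of smallest threshold. In multiplicity one, the law of $w_\infty$ tends in total variation to the zero-temperature Gibbs measure, even for discrete noise (Theorem~\ref{th:sgd}). This can fail in higher multiplicity (Remark~\ref{rem:mult}).
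\item \emph{A phase transition.} The atom in (i) exists whenever $2\gamma(1-\kappa)<1$, where $\kappa$ is the concentration exponent of the Gibbs measure, defined in \eqref{eq:kappa}. For an explicit family of polynomials, the atom disappears above this value of $\gamma$ (Theorem~\ref{th:sharp}).
\end{enumerate}
For instance, the minimizers of $F(x,z)=z^2(x^4+z^2)$ form a line. With $U=I$ and Gaussian noise, SGD converges to the origin with positive probability if $1/2<\gamma<4/7$, and with probability zero if $4/7<\gamma<1$.

The main new tool is an integrated form of the \L ojasiewicz inequality (Theorem~\ref{th:loj}). It takes the place of the spectral gap in the energy method of simulated annealing \cite{HKS}. The idea of carrying a Gibbs measure along a vector field during cooling appears in \cite{VJ}, and \cite{GTC} bounds an annealing error by the cost of such a transport. We show that resolution of singularities supplies a transport which is cheap enough all the way to zero temperature.

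\paragraph{Article outline.}
Section~\ref{sec2} contains the assumptions. Section~\ref{sec3} proves the integrated inequality, and Section~\ref{sec4} applies it to a cooled diffusion. Section~\ref{sec5} compares this diffusion with SGD. The results on SGD are in Section~\ref{sec6}, and their limits are discussed in Section~\ref{sec7}.

\paragraph{Notation.}
The letters $C,c,\varepsilon$ denote positive constants that may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$. The open Euclidean ball is $B(x,\delta)$, the quadratic Wasserstein distance is $W_2$, and relative entropy is $H(\cdot|\cdot)$. For a multi-index $n$, we put $y^n=\prod_iy_i^{n_i}$ and $|n|=\sum_in_i$. The event $\{w_\infty\in B\}$ means that $(w_k)$ converges and that its limit lies in $B$.

\section{Standing assumptions and preliminary results}\label{sec2}

\subsection{Assumptions on the scheme}

\begin{assumption}\label{ass:scheme}
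The function $F$ is $C^\infty$, and $U$ is a $C^\infty$ map from $\R^N$ to the symmetric positive definite matrices. In \eqref{eq:sgd}, $w_k$ is $\Fc_k$-measurable and $f_k$ is $\Fc_{k+1}$-measurable for a filtration $(\Fc_k)$. Almost surely,
\[
\E[f_k|\Fc_k]=\nabla F(w_k),\qquad \Cov(f_k|\Fc_k)=2U(w_k)^{-1},\qquad \E[\|f_k\|^4|\Fc_k]\le M_4(w_k),
\]
where $M_4$ is a locally bounded function.
\end{assumption}

\begin{remark}
The factor $2$ is a normalization, since constants can be moved between $U$ and $\alpha_1$. Plain SGD with noise covariance $\sigma^2I$ is the case $U=2\sigma^{-2}I$. Any smooth positive definite covariance $\Sigma(w)$ is covered if one preconditions by $U=2\Sigma^{-1}$. The noise may be discrete, and its law may depend on the whole past.
\end{remark}

Set $t_k=1+\sum_{j<k}\alpha_j$. Define the inverse temperature by $\beta(t_k)=1/\alpha_k$, with affine interpolation in between. Then
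\begin{equation}\label{eq:s}
\dot\beta\asymp\beta^{2s},\qquad r_k\asymp\alpha_k^{2s},\qquad\text{where } s:=1-\frac1{2\gamma}\in\Big(0,\frac12\Big).
\end{equation}
Thus $\alpha_k^{s}$ is the distance over which the remaining noise can still move the iterates. We associate with \eqref{eq:sgd} the diffusion
\begin{equation}\label{eq:sde}
dX_t=-U(X_t)\nabla F(X_t)\,dt+\sqrt{2/\beta(t)}\;U(X_t)^{1/2}\,dW_t ,
\end{equation}
defined up to a possible explosion time. Its law when $X_t=x$ is $\Q_{t,x}$, with expectation $\E_{t,x}$.

\subsection{Assumptions on the minimizers}

Let $x$ be a local minimizer near which $F$ is analytic and non-constant. It is classical \cite[Ch.~7]{AGV}, \cite[Ch.~7]{Wat} that there are a rational number $\lambda(x)>0$ and an integer $m(x)\in\{1,\dots,N\}$ such that, for every small enough $\delta>0$,
\begin{equation}\label{eq:rlct}
\int_{B(x,\delta)}e^{-\beta(F(y)-F(x))}\,dy\asymp\beta^{-\lambda(x)}(\log\beta)^{m(x)-1}\qquad(\beta\ge2).
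\end{equation}
They are the \emph{real log canonical threshold} and its \emph{multiplicity}. Along a manifold of minimizers with non-degenerate normal Hessian, $\lambda$ is half the codimension and $m=1$. By inclusion of balls,
\begin{equation}\label{eq:lsc}
\lambda(x')\ge\lambda(x)\quad\text{for all $x'$ close to $x$ with }F(x')=F(x).
\end{equation}

\begin{assumption}\label{ass:geom}
The function $F$ is analytic and non-constant on a connected open set $O$, and $F\ge F^*$ on $O$. The function $\chi\colon\R^N\to[0,1]$ is $C^\infty$, with compact support $K\subset O$ meeting $\{F=F^*\}$. With
\[
\lambda_*:=\min\{\lambda(x)\mid x\in K,\ F(x)=F^*\},\qquad Z:=\{x\in K\mid F(x)=F^*,\ \lambda(x)=\lambda_*\},
\]
the function $\chi$ does not vanish identically on $Z$.
\end{assumption}

By \eqref{eq:lsc}, the minimum is attained and $Z$ is compact. The assumption holds if $\chi$ is a bump function on a small ball around any local minimizer $x^*$ of a non-constant analytic function, and then $\lambda_*=\lambda(x^*)$. It also holds if $F$ is analytic and coercive and $\chi=1$ on the set of global minimizers. Whenever it is in force, we normalize $F^*=0$.

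\subsection{Preliminary results}

Define the rescaled Gibbs measure and the local Gibbs probability by
\[
\mu_\beta(dx):=\beta^{\lambda_*}e^{-\beta F(x)}\one_K(x)\,dx,\qquad \pi_\beta:=\frac{\chi^2\mu_\beta}{\int\chi^2\,d\mu_\beta}.
\]

\begin{proposition}\label{prop:mass}
Under Assumption~\ref{ass:geom}, for each $\delta>0$ and all $\beta\ge2$, the following hold.
\begin{enumerate}
\item $\mu_\beta(K)\le C(\log\beta)^{N-1}$, and $\mu_\beta(K)\le C$ if $m=1$ on $Z$.
\item $\mu_\beta(\{\dist(\cdot,Z)\ge\delta\})\le C\beta^{-\varepsilon}$.
\item $\int_{B(z,\delta)}\chi^2d\mu_\beta\ge c$ if $z\in Z$ and $\chi(z)>0$. In particular $\int\chi^2d\mu_\beta\ge c$.
\end{enumerate}
The constants may depend on $\delta$ and $z$.
\end{proposition}

\begin{proof}
For (i) and (ii), cover the compact set in question by finitely many small balls centred at its points. On each of them, either \eqref{eq:rlct} holds or $F\ge c$. For (iii), apply \eqref{eq:rlct} at $z$.
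\end{proof}

When $Z=\{x^*\}$, we define the \emph{concentration exponent}
\begin{equation}\label{eq:kappa}
\kappa:=\sup\big\{u\ge0\ \big|\ \mu_\beta(\{\|x-x^*\|\ge\beta^{-u}\})=O(\beta^{-\varepsilon})\text{ for some }\varepsilon>0\big\}.
\end{equation}
By Proposition~\ref{prop:mass}(ii), it depends only on the germ of $F$ at $x^*$.

\section{An integrated \L ojasiewicz inequality}\label{sec3}

\subsection{What the usual inequality misses}

The \L ojasiewicz inequality $\|\nabla F\|\ge cF^\theta$ says that the field $V=F\nabla F/\|\nabla F\|^2$, which satisfies $\langle V,\nabla F\rangle=F$, has size $O(F^{1-\theta})$. If $V$ were smooth with divergence $\lambda_*$, integration by parts would give
\[
\int(\beta F-\lambda_*)\phi\,d\mu_\beta=\int\langle V,\nabla\phi\rangle\,d\mu_\beta .
\]
The left-hand side is $-\beta\frac{d}{d\beta}\int\phi\,d\mu_\beta$, so cooling would amount to moving mass over a short distance. The \L ojasiewicz inequality, however, says nothing about the divergence of $V$. We obtain a one-sided substitute for this identity by using other fields, which are discontinuous and live on a resolution of singularities.

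\subsection{Monomial charts}

We use Hironaka's theorem \cite{Hir} in the form given in \cite[Theorem~2.3]{Wat}. If $f$ is analytic and not identically zero near a point, there is a proper analytic map $\varpi$ from an analytic manifold to a neighbourhood of that point, with two properties. It is an isomorphism above $\{f\neq0\}$. Every point of the manifold is the origin of coordinates in which $f\circ\varpi$ and $\det D\varpi$ are monomials times units, a unit being a non-vanishing analytic function.

\begin{proposition}\label{prop:charts}
Under Assumption~\ref{ass:geom}, there is a finite family of charts $(\Phi,\omega,n,b)$ with the following properties. Here $\omega\ge0$ is $C^\infty$ with compact support in $(-1,1)^N$, $\Phi$ is an analytic map from a neighbourhood of $\supp\omega$ to $O$, and $n,b$ are multi-indices.
\begin{enumerate}
\item For every bounded Borel function $\phi$ vanishing outside $K$,
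\[
\int\phi\,dx=\sum_{\rm charts}\int\phi(\Phi(y))\,|y^b|\,\omega(y)\,dy .
\]
\item If $n=0$, then $F\circ\Phi\ge c$ on $\supp\omega$. Otherwise $F\circ\Phi=y^n$, all $n_i$ are even, and $\lambda_i:=(b_i+1)/n_i\ge\lambda_*$ whenever $n_i>0$.
\item For a given $x^*$, the charts can be chosen so that $\|y_i\partial_i\Phi(y)\|\le C\|\Phi(y)-x^*\|$ on $\supp\omega$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Apply Hironaka's theorem to $f=F$ near each point of $K$, and take a finite smooth partition of unity on $K$ subordinate to the resulting neighbourhoods. By properness, finitely many small coordinate patches, centred at points above $K$, cover the relevant part of each manifold. A second partition of unity and the change of variables formula give (i), with the absolute value of the Jacobian unit included in $\omega$.

Since $F\ge0$, the exponents of $F\circ\Phi$ are even and its unit is positive. If $n\ne0$, we absorb the unit into one coordinate. Let $n_i>0$. Restricting to $|y_i|\le\beta^{-1/n_i}$ shows that the integral of $|y^b|e^{-\beta y^n}$ over any fixed neighbourhood of $0$ is at least $c\beta^{-\lambda_i}$. Comparison with \eqref{eq:rlct} at $\Phi(0)\in K$ gives $\lambda_i\ge\lambda(\Phi(0))\ge\lambda_*$.

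For (iii), start instead from $f=F\prod_l(x_l-x^*_l)$. Convergent power series form a unique factorization domain, so $F\circ\Phi$ and each $\Phi_l-x_l^*$ are monomials times units. Any such function $e$ satisfies $|y_i\partial_ie|\le C|e|$ near $0$.
\end{proof}

Let $D\ge2$ be the largest value of $|n|$ in a family satisfying (i) and (ii). We set
\begin{equation}\label{eq:u0}
u_0:=\begin{cases}\max(1/D,\kappa)&\text{if $Z$ is a single point},\\ 1/D&\text{otherwise}.\end{cases}
\end{equation}

\subsection{The inequality}

\begin{theorem}[Integrated \L ojasiewicz inequality]\label{th:loj}
Under Assumption~\ref{ass:geom}, let $0<u<u_0$. There are $C,\varepsilon>0$ such that, for every $\beta\ge2$ and every $C^1$ function $\phi\ge0$ supported in $K$,
\begin{equation}\label{eq:loj}
\int(\beta F-\lambda_*)\,\phi\,d\mu_\beta\le C\beta^{-\varepsilon}\|\phi\|_\infty+C\beta^{-u}\Big(\int\|\nabla\phi\|^2d\mu_\beta\Big)^{1/2}.
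\end{equation}
\end{theorem}

\begin{proof}
Decompose the left-hand side by Proposition~\ref{prop:charts}(i). Charts with $n=0$ contribute at most $Ce^{-c\beta}\|\phi\|_\infty$. In any other chart, set
\[
\psi=\omega\cdot(\phi\circ\Phi),\qquad \nu_\beta(dy)=\beta^{\lambda_*}|y^b|e^{-\beta y^n}dy\quad\text{on }(-1,1)^N,
\]
with $\psi$ extended by zero. Up to a null set, the cube is partitioned by the regions
\[
R_i=\{y\in(-1,1)^N\mid |y_i|\le|y_l|\text{ whenever }n_l>0\},\qquad n_i>0 .
\]
On $R_i$ we have $|y_i|^D\le y^n$.

Fix all coordinates but $y_i$. The section of $R_i$ is an interval centred at $0$. The $C^1$ function $y_i\mapsto y_i|y^b|e^{-\beta y^n}\psi(y)$ is non-negative at the right endpoint and non-positive at the left one. Its derivative
\[
|y^b|e^{-\beta y^n}\big[(b_i+1-n_i\beta y^n)\psi+y_i\partial_i\psi\big]
\]
therefore has non-negative integral. Consequently
\begin{equation}\label{eq:region}
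\int_{R_i}(\beta y^n-\lambda_*)\psi\,d\nu_\beta\le(\lambda_i-\lambda_*)\int_{R_i}\psi\,d\nu_\beta+\int_{R_i}|y_i\partial_i\psi|\,d\nu_\beta .
\end{equation}

We bound the right-hand side with the inequality $e^{-a}\le Ca^{-\lambda_*-\varepsilon}$, valid for $a>0$. The first term vanishes unless $\lambda_i>\lambda_*$. In that case, since $(y^n)^{-2\varepsilon}\le|y_i|^{-2D\varepsilon}$ on $R_i$,
\[
\nu_\beta(R_i)\le C\beta^{-\varepsilon}\int_{(-1,1)^N}|y^b|\,(y^n)^{-\lambda_*+\varepsilon}\,|y_i|^{-2D\varepsilon}\,dy .
\]
By Proposition~\ref{prop:charts}(ii), this integral is finite if $2D\varepsilon<n_i(\lambda_i-\lambda_*)$. For the second term, we have on $R_i$
\[
|y_i\partial_i\psi|\le C\|\phi\|_\infty(y^n)^{1/D}+\omega\,\|y_i\partial_i\Phi\|\,\|\nabla\phi\circ\Phi\|,
\]
and in the same way $\int(y^n)^{1/D}d\nu_\beta\le C\beta^{-\varepsilon}$ for $\varepsilon<1/D$. Summing \eqref{eq:region} over regions and charts gives
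\begin{equation}\label{eq:lojv}
\int(\beta F-\lambda_*)\phi\,d\mu_\beta\le C\beta^{-\varepsilon}\|\phi\|_\infty+C\int v\,\|\nabla\phi\|\,d\mu_\beta
\end{equation}
with $v=F^{1/D}$. Moreover $\int F^{2/D}d\mu_\beta\le C\beta^{-2/D}\mu_{\beta/2}(K)$. The Cauchy--Schwarz inequality and Proposition~\ref{prop:mass}(i) now give \eqref{eq:loj} for $u<1/D$.

Suppose finally that $Z=\{x^*\}$ and $u<u'<\kappa$. With the charts of Proposition~\ref{prop:charts}(iii), the same argument gives \eqref{eq:lojv} with $v=\|x-x^*\|$, possibly for another $\varepsilon$. Let $\vartheta$ be a smooth function with values in $[0,1]$, equal to $1$ on $\{v\le\beta^{-u'}\}$ and to $0$ on $\{v\ge2\beta^{-u'}\}$, with $\|\nabla\vartheta\|\le C\beta^{u'}$. Apply \eqref{eq:lojv} to $\vartheta\phi$, and note that
\begin{gather*}
v\|\nabla(\vartheta\phi)\|\le2\beta^{-u'}\|\nabla\phi\|+C\|\phi\|_\infty\one_{\{v\ge\beta^{-u'}\}},\\
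\int(\beta F-\lambda_*)(1-\vartheta)\phi\,d\mu_\beta\le C\|\phi\|_\infty\,\mu_{\beta/2}(\{v\ge\beta^{-u'}\}).
\end{gather*}
Since $u'<\kappa$, the set $\{v\ge\beta^{-u'}\}$ has measure $O(\beta^{-\varepsilon})$ for both $\mu_\beta$ and $\mu_{\beta/2}$. We conclude by Cauchy--Schwarz, the logarithm being absorbed by $u'>u$.
\end{proof}

\section{A selection result for the cooled diffusion}\label{sec4}

In this section Assumptions~\ref{ass:scheme} and~\ref{ass:geom} hold, together with
\begin{equation}\label{eq:slow}
s<u_0,\qquad\text{that is,}\qquad 2\gamma(1-u_0)<1 .
\end{equation}
This is true for all $\gamma\in(1/2,D/(2D-2))$. It means that the distance $\beta^{-u_0}$ which cooling requires is smaller than the distance $\beta^{-s}$ which the noise can cover.

\subsection{A domination lemma}

\begin{lemma}\label{lem:dom}
There are $C,c_0>0$ with the following property. Let $\psi\colon\R^N\to[0,1]$ be smooth and supported in $K$, and let $\varphi\colon\R^N\to[0,1]$ be Borel. Let $t<t'$ with $\beta(t)\ge2$, and put $\Lambda=1+\|\nabla\psi\|_\infty$ and $\eta=\beta(t)^{-c_0}$. If $S$ is the event that $X$ stays in $\supp\psi$ during $[t,t']$, then
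\begin{equation}\label{eq:dom}
\int\E_{t,x}\big[\one_{S^c}+\one_S\,\varphi(X_{t'})\big]\,\psi(x)^2\,\mu_{\beta(t)}(dx)\le(1+\eta)\int\varphi\psi^2d\mu_{\beta(t')}+C\Lambda^2\eta .
\end{equation}
\end{lemma}

\begin{proof}
We may modify the coefficients of \eqref{eq:sde} outside a neighbourhood of $K$ so that they are bounded with bounded derivatives. Both sides depend on $\varphi$ through integrals against finite measures, so we may also take $\varphi$ smooth with compact support. Let $q\ge0$ be a smooth function, constant outside a compact set, whose zero set is $\supp\psi$. For $L>0$ and $\tau\in[t,t']$, define
\[
g(\tau,x)=1-\E_{\tau,x}\Big[\big(1-\varphi(X_{t'})\big)\exp\Big(-L\int_\tau^{t'}q(X_a)\,da\Big)\Big]\in[0,1].
\]
This function is $C^{1,2}$ and solves the backward Kolmogorov equation \cite[Section~2.9]{Kry}. On $\supp\psi$ this equation reads
\[
\partial_\tau g+\mathcal Lg=0,\qquad \mathcal Lg:=-\langle U\nabla F,\nabla g\rangle+\beta(\tau)^{-1}\tr(U\nabla^2g).
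\]
Put $G=g+\eta g^2$ and $I(\tau)=\int G\psi^2d\mu_{\beta(\tau)}$. Then $0\le G\le2$ and $\|\nabla G\|\le3\|\nabla g\|$. Writing $\beta=\beta(\tau)$, we have for almost every $\tau$
\[
\beta I'=2\eta\int\langle U\nabla g,\nabla g\rangle\psi^2d\mu_\beta-\beta\int(\mathcal LG)\psi^2d\mu_\beta-\dot\beta\int(\beta F-\lambda_*)G\psi^2d\mu_\beta .
\]
Let $J^2=\int\|\nabla g\|^2\psi^2d\mu_\beta$ and $M=\mu_\beta(K)$. The first term is at least $c\eta J^2$. In the second, integration by parts cancels the drift and leaves
\[
\int\sum_{i,j}\partial_jG\;\partial_i(\psi^2U_{ij})\,d\mu_\beta\ge-C\Lambda\sqrt M\,J .
\]
For the third, fix $u\in(s,u_0)$ and apply Theorem~\ref{th:loj} to $\phi=G\psi^2$. Its gradient has norm at most $3J+4\Lambda\sqrt M$ in $L^2(\mu_\beta)$. Using $0\le\dot\beta\le C\beta^{2s}$ and then minimizing over $J$, we get
\begin{align*}
\beta I'&\ge c\eta J^2-C\big(\Lambda\sqrt M+\beta^{2s-u}\big)J-C\beta^{2s}\big(\beta^{-\varepsilon}+\Lambda\sqrt M\beta^{-u}\big)\\
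&\ge-C\Lambda^2\eta^{-1}\beta^{2s}\big(M\beta^{-2s}+\beta^{2s-2u}+\beta^{-\varepsilon}+\sqrt M\beta^{-u}\big).
\end{align*}
Choose $c_0>0$ with $2c_0<\min(2s,2u-2s,\varepsilon,u)$. By Proposition~\ref{prop:mass}(i) and \eqref{eq:s},
\[
I'\ge-C\Lambda^2\eta^{-1}\beta^{-1-2c_0}\dot\beta,\qquad\text{hence}\qquad I(t)\le I(t')+C\Lambda^2\eta .
\]
The constants do not depend on $L$, $\varphi$ or $t'$. At time $t'$ we have $G\le(1+\eta)\varphi$, and at time $t$ we have $G\ge g$. A continuous path that leaves $\supp\psi$ spends positive time outside it. So $g(t,x)$ tends to the expectation in \eqref{eq:dom} as $L\to\infty$.
\end{proof}

\subsection{Main result for the diffusion}

Write $\Q_t=\int\Q_{t,x}\,\pi_{\beta(t)}(dx)$. Let $\Ec(B)$ be the event that $X$ stays in $K$ forever and converges to a point of $B$.

\begin{theorem}\label{th:sde}
Under Assumptions~\ref{ass:scheme} and~\ref{ass:geom} and condition \eqref{eq:slow}, the following hold when $\beta(t)\ge2$.
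\begin{enumerate}
\item For every $\delta\in(0,1]$, $\ \Q_t(\sup_{\tau\ge t}\|X_\tau-X_t\|>\delta)\le C\delta^{-N-2}\beta(t)^{-c_0}$.
\item $\Q_t(\Ec(Z))\ge1-C\beta(t)^{-c_0}$.
\item If $m=1$ on $Z$, then $\pi_\beta$ converges weakly to a probability $\pi_\infty$ on $Z$, and $\Q_t(\Ec(B))\to\pi_\infty(B)$ as $t\to\infty$, uniformly over Borel sets $B\subset Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take smooth functions $\vartheta_j\ge0$ with $\sum_j\vartheta_j^2=1$, $\|\nabla\vartheta_j\|\le C/\delta$ and supports of diameter at most $\delta$, of which at most $C\delta^{-N}$ meet $K$. Apply Lemma~\ref{lem:dom} with $\psi=\chi\vartheta_j$ and $\varphi=0$, let $t'\to\infty$, and sum over $j$. This gives
\begin{equation}\label{eq:freeze}
\int\Q_{t,x}\Big(\sup_{\tau\ge t}\|X_\tau-x\|>\delta\Big)\chi(x)^2\mu_{\beta(t)}(dx)\le C\delta^{-N-2}\beta(t)^{-c_0}.
\end{equation}
It remains to divide by $\int\chi^2d\mu_{\beta(t)}\ge c$.

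(ii) Fix $\delta\in(0,1]$. Let $A_\delta$ be the event that $X$ stays in $K$ forever and has either two cluster points more than $2\delta$ apart, or a cluster point more than $2\delta$ away from $Z$. For $t'>t$, set
\[
\varphi(x)=\begin{cases}1&\text{if }\dist(x,Z)\ge\delta,\\ \Q_{t',x}(\sup_{\tau\ge t'}\|X_\tau-x\|>\delta)&\text{otherwise}.\end{cases}
\]
Use Lemma~\ref{lem:dom} with $\psi=\chi$. By the Markov property, $\Q_{t,x}(A_\delta)\le\E_{t,x}[\one_S\varphi(X_{t'})]$. By Proposition~\ref{prop:mass}(ii) and \eqref{eq:freeze}, $\int\varphi\chi^2d\mu_{\beta(t')}\to0$ as $t'\to\infty$. Hence
\[
\Q_t(X\text{ leaves }K)+\Q_t(A_\delta)\le C\beta(t)^{-c_0},
\]
with $C$ independent of $\delta$. The events $A_\delta$ increase as $\delta\downarrow0$, and (ii) follows.

(iii) Let $\phi\ge0$ be $C^1$. The quantity $\int\phi\chi^2d\mu_\beta$ is bounded by Proposition~\ref{prop:mass}(i). By Theorem~\ref{th:loj}, its derivative in $\beta$ is at least $-C\beta^{-1-\varepsilon}$. It therefore converges. So $\chi^2\mu_\beta$ has a weak limit, which is non-zero and carried by $Z$ by Proposition~\ref{prop:mass}. Normalizing it gives $\pi_\infty$.

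Now take $\psi=\chi$ and a continuous $\varphi$ in \eqref{eq:dom}, and let $t'\to\infty$. By Fatou's lemma,
\[
\int_{\Ec(Z)}\varphi(X_\infty)\,d\Q_t\le\int\varphi\,d\pi_\infty+o(1)\qquad(t\to\infty),
\]
uniformly over continuous $\varphi$ with values in $[0,1]$. By approximation, $\Q_t(\Ec(B))\le\pi_\infty(B)+o(1)$ uniformly over Borel sets $B\subset Z$. Applying this to $Z\setminus B$ and using (ii) gives the reverse inequality.
\end{proof}

\section{From the diffusion to SGD with general noise}\label{sec5}

The usual diffusion approximations of non-convex SGD, such as \cite{FDD}, hold on bounded time intervals. We need to compare limits. This technical section does so under Assumption~\ref{ass:scheme} alone.

\subsection{A smoothed normal approximation}

The next lemma combines Lindeberg's replacement method with a moment-matching estimate of the kind used in \cite{CNW}.

\begin{lemma}\label{lem:clt}
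Let $z_1,\dots,z_l$ be martingale differences in $\R^N$. Suppose that their conditional covariances $\Gamma_j$ are deterministic, and that the conditional expectations of $\|z_j\|^4$ are at most $\epsilon^4$, where $\epsilon\le1/2$. If $Y$ is an independent standard Gaussian vector, then
\[
W_2\Big({\rm Law}\big(Y+\textstyle\sum_jz_j\big),\ \mathcal N\big(0,I+\sum_j\Gamma_j\big)\Big)\le C\big(l\epsilon^3+\sqrt l\,\epsilon^2\big).
\]
\end{lemma}

\begin{proof}
Let $z_j'$ be $z_j\one_{\{\|z_j\|\le1\}}$ minus its conditional mean. By orthogonality, $\sum_j(z_j-z_j')$ has $L^2$ norm at most $\sqrt l\,\epsilon^2$. Given the past, $z_j'$ is centred and bounded by $2$, its third absolute moment is at most $8\epsilon^3$, and its covariance is $\Gamma_j+O(\epsilon^4)$.

Let $g_j\sim\mathcal N(0,\Gamma_j)$ be independent of everything else, and condition on the past of step $j$. The densities $p$ of $Y+z_j'$ and $\bar p$ of $Y+g_j$ with respect to $\mathcal N(0,I)$ are the averages of $e^{\langle v,x\rangle-\|v\|^2/2}$ over $v=z_j'$ and $v=g_j$. The Hermite expansion of this function is
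\[
1+\langle v,x\rangle+\tfrac12\big(\langle v,x\rangle^2-\|v\|^2\big)+\text{a remainder},
\]
and the remainder has norm at most $\|v\|^3e^{\|v\|^2/2}$ in $L^2(\mathcal N(0,I))$. Since $\tr\Gamma_j\le\epsilon^2\le1/4$, it follows that $p-\bar p$ has norm at most $C\epsilon^3$ in this space. Also $\bar p\ge\det(I+\Gamma_j)^{-1/2}\ge2^{-N/2}$. The chi-square divergence of the first law from the second, and hence its relative entropy, is thus at most $C\epsilon^6$.

Talagrand's inequality \cite{Tal} states that $W_2(\nu,\mathcal N(0,\Gamma))^2\le2\|\Gamma\|\,H(\nu|\mathcal N(0,\Gamma))$. So the two conditional laws are within $C\epsilon^3$ in $W_2$. Replacing $z_l',\dots,z_1'$ in turn by $g_l,\dots,g_1$ gives the result.
\end{proof}

\subsection{Comparison of the limits}

For either process, let $\Ec_R(B)$ be the event that it stays in the closed ball of radius $R$ about $0$, from step $k$ or time $t_k$ on, and converges to a point of $B$.

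\begin{proposition}\label{prop:comp}
Under Assumption~\ref{ass:scheme}, for every $R>0$ there is $C$, depending only on $R,F,U,M_4,\alpha_1$ and $\gamma$, with the following property. Let $k\ge1$ and let $B$ be a Borel set of critical points of $F$. Almost surely, for every $x$ with $\|x-w_k\|\le\alpha_k$,
\begin{align}
\Q_{t_k,x}(\Ec_R(B))&\le\PP(\Ec_{R+1}(B)\,|\,\Fc_k)+C\sqrt{r_k},\label{eq:c1}\\
\PP(\Ec_R(B)\,|\,\Fc_k)&\le\Q_{t_k,x}(\Ec_{R+1}(B))+C\sqrt{r_k}.\label{eq:c2}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: truncation and blocks.} We may assume that $k$ is large. Let $\zeta$ be a smooth compactly supported function with values in $[0,1]$, equal to $1$ on $B(0,R+2)$. Put $h=-\zeta U\nabla F$ and $\sigma=(2\zeta U+(1-\zeta)I)^{1/2}$. Until they leave this ball, the two processes satisfy
\[
w_{j+1}=w_j+\alpha_j\big(h(w_j)+\sigma(w_j)\xi_j\big),\qquad dX_t=h(X_t)\,dt+\beta(t)^{-1/2}\sigma(X_t)\,dW_t .
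\]
Here $\xi_j$ has conditional mean zero, identity conditional covariance and uniformly bounded conditional fourth moment. Continue both processes by these equations, using independent standard Gaussian $\xi_j$ after the exit. The events in the statement are unchanged. Passing to a regular conditional law given $\Fc_k$, we take $w_k$ deterministic. We work in the natural filtration of $(w_j)$, where the conditions on $\xi_j$ persist.

Fix $\ell=1/(8+8\|h\|_\infty)$. Let $k_0=k$, and let $k_{n+1}$ be the first index with $t_{k_{n+1}}\ge t_{k_n}+\ell$. Write
\[
\tau_n=t_{k_n},\qquad a_n=\alpha_{k_n},\qquad v_n=w_{k_n},\qquad \mathbf w_n=(w_j)_{k\le j\le k_n}.
\]
Each block $[\tau_n,\tau_{n+1}]$ has length in $[\ell,2\ell]$. Since $1\le\alpha_j/\alpha_{j+1}\le1+C\alpha_j$, we have $\alpha_j\asymp a_n$ on blocks $n$ and $n+1$. Thus block $n$ has at most $C/a_n$ steps, and $\sum_na_n\le Cr_k$. Let $P_n$ be the transition kernel of $X$ from $\tau_n$ to $\tau_{n+1}$.

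\emph{Step 2: an estimate over two blocks.} Condition on $\mathbf w_n$ and write $a=a_n$. Let $\nu_n$ be the law at time $\tau_{n+2}$ of the hybrid process that follows the scheme on block $n$ and the diffusion on block $n+1$. We claim that
\begin{equation}\label{eq:block}
W_2\big(\nu_n,\ P_nP_{n+1}(v_n,\cdot)\big)\le Ca .
\end{equation}
Let $\dot y=h(y)$ with $y(\tau_n)=v_n$. Let $e$ be the deviation from $y$ of either the hybrid process or the diffusion started at $v_n$. The Burkholder and Gronwall inequalities give
\begin{equation}\label{eq:dev}
\E\sup\|e\|^4\le Ca^2
\end{equation}
over the two blocks.

Let $J$ solve $\dot J=-J\,Dh(y)$ with $J(\tau_{n+2})=I$, and put $A_j=\alpha_jJ(t_{j+1})\sigma(y(t_j))$. For a step of the scheme, Taylor's formula gives
\[
J(t_{j+1})e_{j+1}-J(t_j)e_j=A_j\xi_j+\alpha_jJ(t_{j+1})\big(\sigma(w_j)-\sigma(y(t_j))\big)\xi_j+O\big(\alpha_j\|e_j\|^2+\alpha_j^2\big).
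\]
For the diffusion,
\[
d(Je)=\beta^{-1/2}J\sigma(y)\,dW+\beta^{-1/2}J\big(\sigma(X)-\sigma(y)\big)dW+O(\|e\|^2)\,dt .
\]
In each formula, the last two terms contribute $O(a)$ in $L^2$ over a block, by \eqref{eq:dev} and orthogonality of martingale increments. Moreover $\beta^{-1/2}J\sigma(y)=\alpha_j^{-1/2}A_j+O(a^{3/2})$ on $[t_j,t_{j+1}]$. Up to errors $O(a)$ in $L^2$, the two deviations at time $\tau_{n+2}$ are therefore
\[
G+\sum_{j=k_n}^{k_{n+1}-1}A_j\xi_j\quad\text{and}\quad G+\sum_{j=k_n}^{k_{n+1}-1}A_jg_j,\qquad G=\int_{\tau_{n+1}}^{\tau_{n+2}}\beta^{-1/2}J\sigma(y)\,dW,
\]
where the $g_j$ are independent standard Gaussian vectors. The vector $G$ is Gaussian and independent of the sums, and its covariance has eigenvalues of order $a$. After whitening $G$, Lemma~\ref{lem:clt} applies with $\epsilon=C\sqrt a$ and $l\le C/a$, and gives a distance $O(\sqrt a)$. Undoing the whitening proves \eqref{eq:block}.

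\emph{Step 3: a coupling.} In the manner of the intertwining couplings of \cite{DF}, we build a copy of the scheme together with points $x_n,x_n'$. The construction ensures that, given $\mathbf w_n$, the point $x_{n+1}$ has law $P_n(v_n,\cdot)$. Start with $x_1=x_1'\sim P_0(v_0,\cdot)$.

Once $\mathbf w_n$ and $x_{n+1}$ are built, draw $x'_{n+2}$ from $P_{n+1}(x_{n+1},\cdot)$ with fresh randomness. Given $\mathbf w_n$, it has law $P_nP_{n+1}(v_n,\cdot)$. The required conditional law of $(\mathbf w_{n+1},x_{n+2})$ given $\mathbf w_n$ has second marginal $\nu_n$. Glue it to an optimal plan for \eqref{eq:block}, chosen measurably \cite[Corollary~5.22]{Vil}. This yields $(\mathbf w_{n+1},x_{n+2})$ with
\begin{equation}\label{eq:kick}
\E\|x_{n+2}-x'_{n+2}\|^2\le Ca_n^2 .
\end{equation}
By \eqref{eq:dev}, both $x_{n+1}$ and $v_{n+1}$ lie within $C\sqrt{a_n}$ of $y(\tau_{n+1})$ in $L^2$. Hence
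\begin{equation}\label{eq:close}
\sum_{n\ge1}\E\|x_n'-v_n\|^2\le Cr_k .
\end{equation}

We now use the log-Harnack inequality \cite[Theorem~1.1(1)]{Wang}. Consider a diffusion with drift $b$ and diffusion matrix $\varsigma$ such that $\varsigma^\top\varsigma\ge aI$ and
\[
\|\varsigma(t,z)-\varsigma(t,z')\|_{\rm HS}^2+2\langle b(t,z)-b(t,z'),z-z'\rangle\le L\|z-z'\|^2 .
\]
Then its laws after time $T$, from $z$ and from $z'$, have relative entropy at most $L\|z-z'\|^2/(2a(1-e^{-LT}))$. In our case,
\[
H\big(P_n(z,\cdot)\,|\,P_n(z',\cdot)\big)\le C\|z-z'\|^2/a_n .
\]
By the chain rule, convexity of entropy and \eqref{eq:kick}, the entropy of the law of $(x_n')_{n\ge1}$ relative to that of $(X_{\tau_n})_{n\ge1}$, where $X_{t_k}=x$, is at most
\[
C\|x-v_0\|^2/a_0+C\sum_{n\ge1}\E\|x_n-x_n'\|^2/a_n\le Cr_k .
\]
By Pinsker's inequality, these two laws are within $C\sqrt{r_k}$ in total variation.

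\emph{Step 4: conclusion.} By \eqref{eq:close}, $x_n'-v_n\to0$ almost surely, and $\sup_n\|x_n'-v_n\|\le1/4$ outside an event of probability $Cr_k$. By \eqref{eq:dev}, the same two statements hold for the maximal deviation of either process from the flow of $h$ on block $n$. That flow moves points by at most $1/4$ in a block. Two consequences follow for each process. Almost surely, it converges to a zero of $h$ whenever its values at the times $\tau_n$ do. Outside an event of probability $Cr_k$, it moves by at most $1/2$ in every block. Together with the total variation bound, these facts give \eqref{eq:c1} and \eqref{eq:c2}.
\end{proof}

\section{Application to the SGD scheme}\label{sec6}

\subsection{The law of the limit}

Let $\PP_k$ denote the law of any process $(w_j)_{j\ge k}$ that satisfies Assumption~\ref{ass:scheme} from step $k$ on, with $M_4$ fixed, and such that $w_k$ has law $\pi_{1/\alpha_k}$.

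\begin{theorem}[Selection of the smallest threshold]\label{th:sgd}
Suppose that Assumptions~\ref{ass:scheme} and~\ref{ass:geom} hold and that $2\gamma(1-u_0)<1$, where $u_0>0$ is given by \eqref{eq:u0}.
\begin{enumerate}
\item $\PP_k(w_\infty\in Z)\ge1-Ck^{-c}$.
\item If $z\in Z$, $\chi(z)>0$ and $V$ is a neighbourhood of $z$, then $\PP_k(w_\infty\in Z\cap V)\ge c_V(\log k)^{1-N}$ for some $c_V>0$ and all large $k$.
\item If $m=1$ on $Z$, then
\[
\sup_{B\ \rm Borel}\big|\PP_k(w_\infty\in B)-\pi_\infty(B)\big|\underset{k\to\infty}{\longrightarrow}0 .
\]
\end{enumerate}
In particular, if $\chi>0$ on $Z$, then $Z$ is the smallest closed set for which (i) holds.
\end{theorem}

\begin{proof}
The points of $Z$ are critical. Choose $R$ with $K\subset B(0,R)$ and integrate \eqref{eq:c1} with $x=w_k$. For Borel sets $B\subset Z$, this gives
\begin{equation}\label{eq:lower}
\PP_k(w_\infty\in B)\ge\Q_{t_k}(\Ec(B))-Ck^{1/2-\gamma}.
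\end{equation}
Then (i) follows from Theorem~\ref{th:sde}(ii).

For (ii), take $\delta\le1$ with $B(z,2\delta)\subset V$. Proposition~\ref{prop:mass} gives $\pi_{1/\alpha_k}(B(z,\delta))\ge c(\log k)^{1-N}$. By Theorem~\ref{th:sde}(i) and (ii), $\Q_{t_k}(\Ec(Z\cap V))$ is at least this quantity minus $O(k^{-c})$.

For (iii), Theorem~\ref{th:sde}(iii) and \eqref{eq:lower}, applied to $B\cap Z$, give $\PP_k(w_\infty\in B)\ge\pi_\infty(B)-o(1)$ uniformly in $B$. The same bound for the complement of $B$ gives the reverse inequality. The last assertion follows from (ii).
\end{proof}

We now drop the Gibbs initialization. Call the scheme \emph{accessible} if the law of $w_k$ has full support for infinitely many $k$. This holds for every initialization if the conditional law of $f_k$ has full support.

\begin{corollary}[Singular sets carry positive probability]\label{cor:any}
Let $F$ be analytic and non-constant on $\R^N$, and let the scheme be accessible and satisfy Assumption~\ref{ass:scheme}.
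\begin{enumerate}
\item For every compact set $\mathcal K$ there is $\gamma_0>1/2$, depending only on $F$ and $\mathcal K$, with the following property. If $\gamma<\gamma_0$, then for every local minimizer $x^*\in\mathcal K$ and every small enough $\delta>0$,
\[
\PP\big(w_\infty\in B(x^*,\delta),\ F(w_\infty)=F(x^*),\ \lambda(w_\infty)=\lambda(x^*)\big)>0 .
\]
\item Let $x^*\in\mathcal K$ be a local minimizer such that $\lambda(x)>\lambda(x^*)$ for all nearby $x\ne x^*$ with $F(x)=F(x^*)$. If $\gamma<\gamma_0$, or if $2\gamma(1-\kappa)<1$, then $\PP(w_\infty=x^*)>0$.
\item Under the hypotheses of Theorem~\ref{th:sgd}(iii), $\pi_\infty(B)>0$ implies $\PP(w_\infty\in B)>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose first that Assumption~\ref{ass:geom} holds and that a Borel set $B\subset Z$ satisfies $\liminf_k\Q_{t_k}(\Ec(B))>0$. For every large $k$, some $x\in K$ then has $\Q_{t_k,x}(\Ec(B))>C\sqrt{r_k}$, with the constant of \eqref{eq:c1}. For a suitable large $k$, accessibility gives $\PP(\|w_k-x\|\le\alpha_k)>0$. So \eqref{eq:c1} yields $\PP(w_\infty\in B)>0$.

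Together with Theorem~\ref{th:sde}, this proves (iii). It also proves (i) and (ii), by taking for $\chi$ a bump function on a small ball around $x^*$, provided that $D$ is bounded uniformly over $x^*\in\mathcal K$.

To see this, resolve $F-F(x)$ near each $x\in\mathcal K$. By the \L ojasiewicz inequality, all critical points in a small compact neighbourhood of $x$ have value $F(x)$. The number $|n|$ is the order of vanishing of the resolved function at the centre of a chart, so it is bounded on the compact preimage of this neighbourhood. The interiors of finitely many such neighbourhoods cover $\mathcal K$. We take $\gamma_0=D/(2D-2)$ for the resulting bound $D\geq2$.
\end{proof}

\begin{remark}\label{rem:mult}
The multiplicity condition in Theorem~\ref{th:sgd}(iii) cannot be dropped. Take $F(x)=x_1^2x_2^2$ on $\R^2$ and $\chi(0)>0$. All minimizers have threshold $1/2$, the origin has multiplicity $2$, and $\pi_\beta$ converges weakly to the Dirac mass at $0$. For each $v\in(0,1/2)$, integrating first in $x_2$ shows that $\pi_\beta(\{\|x\|>2\beta^{-v}\})$ stays bounded away from zero. Take $v<c_0/4$ and use Theorem~\ref{th:sde}(i) and (ii) with $\delta=\beta^{-v}$, followed by \eqref{eq:lower}. Under \eqref{eq:slow}, we obtain $\liminf_k\PP_k(w_\infty\in Z\setminus\{0\})>0$.
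\end{remark}

\subsection{Particular cases and an exact phase transition}

\begin{example}\label{ex:hom}
Let $F\ge0$ be a polynomial with $F(t^{q_1}x_1,\dots,t^{q_N}x_N)=tF(x)$ for all $t>0$, where $q:=\min_iq_i>0$. Suppose that $\int\|x\|^{\epsilon}e^{-F}dx<\infty$ for some $\epsilon>0$. The substitution $y_i=\beta^{q_i}x_i$ gives $\lambda(0)=\sum_iq_i$ and, for $0<u<q$,
\[
\beta^{\lambda(0)}\int_{\|x\|\ge\beta^{-u}}e^{-\beta F}dx\le\int_{\|y\|\ge\beta^{q-u}}e^{-F}dy=O\big(\beta^{-\epsilon(q-u)}\big).
\]
So every other zero of $F$ has a larger threshold, and $\kappa\ge q$. An accessible scheme satisfying Assumption~\ref{ass:scheme} therefore converges to $0$ with positive probability when $2\gamma(1-q)<1$.

For instance, the minimizers of $x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2$ are the three coordinate axes. The integrability condition holds because $\int e^{-x_1^2(x_2^2+x_3^2)}dx_2dx_3=\pi/x_1^2$. The crossing point of the axes is an atom for all $\gamma\in(1/2,2/3)$.
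\end{example}

The next result shows that the exponent in Corollary~\ref{cor:any}(ii) cannot be improved, and that degeneracy alone does not create an atom.

\begin{theorem}\label{th:sharp}
Let $p\ge2$ and $N_1,N_2\ge1$ be integers, and set
\[
F(x,z)=\|z\|^2\big(\|x\|^{2p}+\|z\|^2\big)\quad\text{on }\R^{N_1}\times\R^{N_2},\qquad\gamma_c=\frac{2p}{4p-1}.
\]
The minimizers form the subspace $\{z=0\}$. Let Assumption~\ref{ass:scheme} hold with $U=I$.
\begin{enumerate}
\item If $N_1<pN_2$, the origin has a smaller threshold than all other minimizers. If moreover $\gamma<\gamma_c$ and the scheme is accessible, then $\PP(w_\infty=0)>0$.
\item If $\gamma>\gamma_c$, then $\PP(w_\infty=0)=0$.
\item If $N_1>pN_2$, all minimizers have the same threshold, and $\PP(w_\infty=0)=0$ for every $\gamma\in(1/2,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\int e^{-F(x,z)}dz\asymp(1+\|x\|)^{-pN_2}$. So (i) is Example~\ref{ex:hom} with weights $1/(4p)$ for $x$ and $1/4$ for $z$. Away from the origin, $\lambda=N_2/2$. If $N_1>pN_2$, the bound $\int e^{-\beta F}dz\le C\beta^{-N_2/2}\|x\|^{-pN_2}$ and \eqref{eq:lsc} give $\lambda(0)=N_2/2$ as well.

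For the remaining assertions, it suffices to show that $A=\{X_t\to0\}$ is a null event for the diffusion, from any initial time and point. Indeed, \eqref{eq:c2} with $R=1$ and $k\to\infty$ then gives $\PP(w_\infty=0)=0$.

Write $\Q$ for the law of such a diffusion, $(\Gc_t)$ for its filtration, $X_t=(x_t,z_t)$ and $y_t=\|z_t\|^2$. Put $\rho=\gamma/(1-\gamma)$, so that $\beta(t)\asymp t^\rho$ and $r(t):=\int_t^\infty\beta^{-1}\asymp t^{1-\rho}$. Since $\langle w,\nabla F(w)\rangle\ge0$ for all $w$, the diffusion does not explode, has all moments, and satisfies
\begin{equation}\label{eq:second}
\E[\|X_\tau\|^2|\Gc_t]\le\|X_t\|^2+2Nr(t)\qquad(\tau\ge t).
\end{equation}
It\^o's formula gives
\begin{equation}\label{eq:y}
dy=\big(-4\|x\|^{2p}y-8y^2+2N_2/\beta\big)dt+d(\text{martingale}).
\end{equation}
Thus $(\E y)'\le-8(\E y)^2+Ct^{-\rho}$, and comparison with a supersolution yields
\begin{equation}\label{eq:ybound}
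\E y_t\le Ct^{-\min(1,\rho/2)}.
\end{equation}

(ii) Here $\rho>2p/(2p-1)$. By It\^o's formula and convexity of the norm,
\begin{equation}\label{eq:radial}
d\|x\|\ge-2p\|x\|^{2p-1}y\,dt+dM,\qquad dM=\sqrt{2/\beta}\;d\widetilde W,
\end{equation}
for a real Brownian motion $\widetilde W$. Let $\delta=L\sqrt{r(t)}$, where $L$ is a large constant. Let $t'=2t$ if $\rho<2$, and $t'=t^\rho$ if $\rho\ge2$. By \eqref{eq:ybound}, $\E y_{t'}=o(r(t))$. Moreover $r(t)^{p-1}\E\int_t^{t'}y$ is $O(t^{p-\rho(p-1/2)})$ in the first case and $O(r(t)^{p-1}\log t)$ in the second. Both bounds tend to zero. So the event
\[
E_1=\Big\{y_{t'}\le r(t),\quad 2p(4\delta)^{2p-1}\int_t^{t'}y\le\delta/2\Big\}
\]
has probability tending to one. The variance of $M_{t'}-M_t$ is of order $r(t)$. By a time change, the event
\[
E_2=\Big\{M_{t'}-M_t\ge5\delta,\quad\min_{t\le\tau\le t'}(M_{t'}-M_\tau)\ge-\delta/2\Big\}
\]
has probability at least some $c_L>0$ for all large $t$, and it is independent of $\Gc_t$.

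On $E_1\cap E_2$, inequality \eqref{eq:radial} prevents $\|x\|$ from staying below $4\delta$ on $[t,t']$. Applying it from the last time at which $\|x\|\ge4\delta$ gives $\|x_{t'}\|\ge3\delta$. On the same event, \eqref{eq:y} gives $\E[\int_{t'}^\infty\|x\|^{2p}y\,|\,\Gc_{t'}]\le Cr(t)$. By the inequalities of Markov and Doob, with conditional probability at least $1-C/L^2\ge1/2$,
\[
\frac{2p}{\delta}\int_{t'}^\infty\|x\|^{2p}y\le\frac\delta2\qquad\text{and}\qquad\sup_{\tau\ge t'}|M_\tau-M_{t'}|\le\frac\delta2 .
\]
In that case \eqref{eq:radial} shows that $\|x\|$ never comes down to $\delta$ after $t'$. Hence
\[
\Q(A^c|\Gc_t)\ge\tfrac12\big(c_L-\Q(E_1^c|\Gc_t)\big).
\]
Letting $t\to\infty$ in $L^1$, L\'evy's zero--one law gives $\one_{A^c}\ge c_L/2$ almost surely. So $\Q(A)=0$.

(iii) By (ii) we may assume $\gamma\le\gamma_c<2/3$, so that $\rho<2$. The process $\Delta=\|x\|^2-py$ satisfies
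\[
d\Delta=\big(8py^2+2(N_1-pN_2)/\beta\big)dt+dM',\qquad d\langle M'\rangle=8\beta^{-1}\big(\|x\|^2+p^2y\big)dt .
\]
By \eqref{eq:second}, $M'$ converges, and $M'_\infty-M'_t$ has conditional variance at most $Cr(t)(\|X_t\|^2+r(t))$. By \eqref{eq:ybound}, the event $\{py_t\le r(t)\}$ has probability tending to one. On this event, with $b=\|x_t\|^2+r(t)$, the conditional variance is at most $Cb^2$. Since $N_1-pN_2\ge1$, the event $A$ then implies
\[
M'_\infty-M'_t\le-\Delta_t-2r(t)\le-b .
\]
Cantelli's inequality gives $\Q(A|\Gc_t)\le C/(C+1)$ there. L\'evy's law again yields $\Q(A)=0$.
\end{proof}

\section{Discussion and conclusion}\label{sec7}

The results rest on a comparison of two lengths. One is $\sqrt{r_k}$, the distance that the remaining noise can cover. The other is the distance over which the Gibbs measure must be moved when the temperature is halved. Theorem~\ref{th:loj} bounds the second by a positive power of $\alpha_k$ for every analytic function, up to terms that are negligible or have a favourable sign. For $\gamma$ close to $1/2$, the first length is thus the larger. The iterates can then follow the Gibbs measure onto the minimizers of smallest threshold, even though the total noise is finite.

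Three restrictions remain. First, the matching of noise and preconditioner is essential to Lemma~\ref{lem:dom}, and we make no claim for other covariances. Second, the high-probability statements require a Gibbs initialization; from an arbitrary one we prove positive probability. Third, for a general analytic function our condition for an atom is only sufficient. The converse statements concern the family of Theorem~\ref{th:sharp}, and leave open the boundary cases $\gamma=\gamma_c$ with $N_1<pN_2$, and $\gamma\le\gamma_c$ with $N_1=pN_2$.

\end{document}
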